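# Dimension-free finite-copy bounds by operator geometric means and a single-copy characterization of the weighted Kubo-Ando geometric means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frenkel, Mosonyi, Vrana and Weiner proved that a positive semi-definite matrix $C$ is dominated by a weighted Kubo-Ando geometric mean of two others exactly when all tensor powers of $C$ obey a weak geometric mean bound. We show that one tensor power suffices, up to a factor that tends to one at a rate independent of the dimension. Let $A_1,\dots,A_m$ be positive invertible operators on a separable Hilbert space, at mutual Hilbert projective distance at most $L$, and fix strictly positive weights. If the weak bound holds for $n$ copies, then $C\le\Lambda^{1/n}G(A_1,\dots,A_m)$ for a block additive, tensor multiplicative mean $G$, with $\Lambda$ depending only on $n$, $L$ and the weights. For $m=2$, $G$ is the Kubo-Ando mean, and the optimal $\Lambda$ is asymptotic to an explicit multiple of $L\sqrt n$. For $m\ge3$, the optimal $\Lambda$ lies between two stretched exponentials in $n$, whose exponents are asymptotically equal as $L\to0$. In particular, the original theorem extends to bounded operators on separable spaces. We also show that, on the positive invertible operators of one fixed space, joint homogeneity and the harmonic and arithmetic mean bounds already characterize the Kubo-Ando geometric means.

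## I. Motivation and overview

### A. Quantum state discrimination

Let $A=(A_1,\dots,A_m)$ be a tuple of positive operators, for instance the states forming a composite i.i.d. hypothesis. Write $\mathcal C(A)$ for the set of all $C\ge0$ such that
$$\operatorname{Tr}C^{\otimes n}X\le\max_i\operatorname{Tr}A_i^{\otimes n}X$$
for every $n$ and every positive trace-class $X$. Each element of $\mathcal C(A)$ gives single-copy bounds on the error exponents of composite state discrimination [1, 2].

Frenkel, Mosonyi, Vrana and Weiner [1] showed that $C\in\mathcal C(A)$ if and only if, for some probability vector $\nu$, the weak geometric mean bound
$$\langle v,C^{\otimes n}v\rangle\le\prod_{i=1}^m\langle v,A_i^{\otimes n}v\rangle^{\nu_i},\qquad v\in\mathcal H^{\otimes n},\tag{$W_n$}$$
holds for every $n$. (By Hölder's inequality, the vectors may be replaced by positive trace-class operators.) Their central result [1, Theorem V.1] treats $m=2$, $\nu=(t,1-t)$ and $\dim\mathcal H<\infty$:
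$$(W_n)\text{ for all }n\iff C\le A_2\#_tA_1:=A_2^{1/2}\big(A_2^{-1/2}A_1A_2^{-1/2}\big)^tA_2^{1/2}.\tag{1}$$
For singular arguments the mean is defined by a limit.

The proof of (1) uses Schur-Weyl duality. On $n$ copies it loses a factor $(n+1)^{d(d-1)/2}$, where $d=\dim\mathcal H$. It therefore says little unless $n$ is much larger than $d^2$, and it does not apply in infinite dimension. Since [1] also asks for finite, efficiently checkable criteria for membership in $\mathcal C(A)$, we study what a single inequality $(W_n)$ implies when the dimension is unrestricted.

### B. Operator geometric means

Hilbert spaces are complex and separable, and $\mathcal B(\mathcal H)_{>0}$ denotes the bounded positive operators with bounded inverse. Operations on tuples act componentwise.

A *multiplicative mean* with weight $w$, a probability vector, assigns an operator $G(A)\in\mathcal B(\mathcal H)_{>0}$ to every $A\in\mathcal B(\mathcal H)_{>0}^m$, for every $\mathcal H$, so that:

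1. $G$ is monotone, and $G(XAX^*)=XG(A)X^*$ for bounded invertible $X:\mathcal H\to\mathcal H'$;
2. $G(A\oplus B)=G(A)\oplus G(B)$ and $G(A\otimes B)=G(A)\otimes G(B)$;
3. $G(a)=\prod_ia_i^{w_i}$ on scalars, and $\big(\sum_iw_iA_i^{-1}\big)^{-1}\le G(A)\le\sum_iw_iA_i$.

Examples are the Kubo-Ando means $\#_t$ [3] and their finite compositions, which we call *iterated means*. Every multiplicative mean is jointly homogeneous:
$$G(a_1A_1,\dots,a_mA_m)=\prod_ia_i^{w_i}\,G(A).$$
Optimizing the scalars in the arithmetic mean bound for $A^{\otimes n}$ shows that $G(A)$ satisfies $(W_n)$ for all $n$, with $\nu=w$.

We measure tuples by their diameter in Hilbert's projective metric,
$$\operatorname{diam}A:=\max_{i,j}\log\Big(\|A_j^{-1/2}A_iA_j^{-1/2}\|\,\|A_i^{-1/2}A_jA_i^{-1/2}\|\Big).$$
It is unchanged by congruences, by rescaling the individual $A_i$, and by tensoring with an identity.

Let $\Lambda_n(\nu,L)$ be the infimum of the constants $\Lambda$ with the following property: on every Hilbert space, if $\operatorname{diam}A\le L$ and $C\ge0$ satisfies $(W_n)$, then
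$$C\le\Lambda^{1/n}G(A)$$
for some multiplicative mean $G$ with weight $\nu$.

### C. Overview of results

**Theorem I.1.** *Let $L>0$, and let $\nu$ have strictly positive entries. Let $A\in\mathcal B(\mathcal H)_{>0}^m$ have diameter at most $L$, and let $C\ge0$ satisfy $(W_n)$ for one $n$.*

*(i) If $m=2$ and $\nu=(t,1-t)$, then*
$$C\le\big(e(1+nL^2/16)\big)^{1/(2n)}A_2\#_tA_1 .$$
*Moreover, as $n\to\infty$,*
$$\Lambda_n(\nu,L)\sim\frac{t^t(1-t)^{1-t}\sin(\pi t)}{\sqrt{2\pi}}\,L\sqrt n.$$

*(ii) If $m\ge3$, put*
$$\beta:=\frac{\log(m-1)}{2\log\coth(L/4)+\log(m-1)}<1 .\tag{2}$$
*Then there is a multiplicative mean $G$ with weight $\nu$ such that*
$$C\le\exp\big(O(n^{\beta-1}\log^2(n+1))\big)\,G(A),$$
*where the implied constant depends only on $m$ and $L$. Moreover, for a constant $K_m>0$ depending only on $m$,*
$$\frac{\log(m-1)}{2\log\coth(L/4)+K_m}\le\liminf_{n\to\infty}\frac{\log\log\Lambda_n(\nu,L)}{\log n}\le\limsup_{n\to\infty}\frac{\log\log\Lambda_n(\nu,L)}{\log n}\le\beta.\tag{3}$$

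Thus the loss on $n$ copies is of order $\sqrt n$ for two operators. For three or more it is superpolynomial but subexponential, and the ratio of the two bounds in (3) tends to $1$ as $L\to0$.

Two consequences are given in Section IV. Corollary IV.7 extends (1) to any finite number of bounded positive operators, not necessarily invertible. Corollary IV.8 shows that, for fixed $m$ and $L$, one operator inequality decides membership in $\mathcal C(A)$ up to a factor $1+\varepsilon$, on a number of copies that does not depend on the dimension.

In [1, Theorem I.1], the equivalence (1) is used to characterize the Kubo-Ando geometric means. The assumptions there are unitary covariance, block additivity, strong tensor multiplicativity and an asymptotic arithmetic mean bound, imposed in all finite dimensions at once. The next theorem needs only one space, and it involves no unitaries, direct sums or tensor products. It implies the earlier characterization (Remark III.2).

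**Theorem I.2.** *Fix $\mathcal H$ and $t\in[0,1]$. Let $G:\mathcal B(\mathcal H)_{>0}^2\to\mathcal B(\mathcal H)_{>0}$ be any map such that, for all arguments,*

*(a) $G(a_1A_1,a_2A_2)=a_1^ta_2^{1-t}G(A_1,A_2)$ for $a_1,a_2>0$;*

*(b) $\langle x,G(A)x\rangle\le\max_i\langle x,A_ix\rangle$ for $x\in\mathcal H$;*

*(c) either $\langle x,G(A)^{-1}x\rangle\le\max_i\langle x,A_i^{-1}x\rangle$ for all $x\in\mathcal H$, or $\dim\mathcal H<\infty$ and $\det G(A)\ge(\det A_1)^t(\det A_2)^{1-t}$.*

*Then $G(A_1,A_2)=A_2\#_tA_1$.*

In particular, two of the ten Ando-Li-Mathias axioms [4] determine the two-variable mean: joint homogeneity and the arithmetic-geometric-harmonic mean inequality. A related known fact is that $A_2\#_{1/2}A_1$ is a maximal solution of $(W_1)$, though in general not a largest one; see [8, Section 2].

The means we use for $m\ge3$ come from prediction theory [6] and complex interpolation of families [7]. The closest work is that of Roy [5, Theorem 4.16]. He showed that the monotone, unitarily covariant maps of degree one on positive definite matrices that respect direct sums and tensor products are the limits of these means. His proof passes from tensor inequalities to analytic discs. We do not claim this qualitative finite-dimensional link as new. Our contribution is the estimate at a fixed number of copies, its uniformity in the dimension, and the lower bounds.

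Several techniques are borrowed. Approximating plurisubharmonic functions through the Ohsawa-Takegoshi theorem is Demailly's idea [9]. Our dimension reduction adapts the Krylov space analysis of the conjugate gradient method [10]. The bracket construction in Section V is modelled on the Prouhet-Thue-Morse cancellation and on ball-box arguments [11].

## II. Preliminaries

Inner products are linear in the second variable, and $[m]=\{1,\dots,m\}$. We write $\mathbb D$ for the open unit disc and $\mathbb T$ for its boundary. Integrals over $\mathbb T$ and over the unit sphere $\mathbb S\subset\mathbb C^D$ are normalized. We use four known theorems.

**Factorization** [12]. If $W:\mathbb T\to\mathcal B(\mathcal H)$ is weakly measurable and $aI\le W\le bI$ with $a>0$, then $W=FF^*$ almost everywhere, where $F$ and $F^{-1}$ are bounded holomorphic functions on $\mathbb D$, identified with their strong boundary values.

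**Poletsky's theorem** [13]. Let $\phi:\mathbb C^D\to[-\infty,\infty)$ be upper semicontinuous. Then $x\mapsto\inf_f\int_{\mathbb T}\phi\circ f$ is plurisubharmonic or identically $-\infty$. The infimum is over maps $f$ holomorphic near $\overline{\mathbb D}$ with $f(0)=x$.

**The Ohsawa-Takegoshi theorem**, with Błocki's constant [14]. Let $U\subseteq\mathbb C^{j-1}\times\mathbb D$ be a pseudoconvex domain, and let $\varphi$ be plurisubharmonic on $U$. Every holomorphic $f$ on $U'=U\cap\{z_j=0\}$ has a holomorphic extension $\tilde f$ with
$$\int_U|\tilde f|^2e^{-\varphi}\le\pi\int_{U'}|f|^2e^{-\varphi},$$
both integrals being taken with respect to Lebesgue measure.

**Fan's minimax theorem** [15]. Let $X$ be compact Hausdorff and $Y$ convex. Let $h:X\times Y\to\mathbb R$ be continuous in the first variable and concave in the second. Suppose that for all $x',x''\in X$ and $\theta\in[0,1]$, some $x\in X$ satisfies $h(x,\cdot)\le\theta h(x',\cdot)+(1-\theta)h(x'',\cdot)$. Then $\min_X\sup_Yh=\sup_Y\min_Xh$.

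A homogeneous polynomial of degree $n$ on $\mathbb C^D$ has the form $p(z)=\langle v,z^{\otimes n}\rangle$ with $v$ symmetric. For every positive definite $B$,
$$\langle v,B^{\otimes n}v\rangle=\binom{n+D-1}{n}\int_{\mathbb S}|p(B^{1/2}z)|^2=\binom{n+D-1}{n}\int_{\mathbb S}\frac{|p(z)|^2}{\det B\,\langle z,B^{-1}z\rangle^{n+D}}.\tag{4}$$
The first equality holds because $\int_{\mathbb S}|z\rangle\langle z|^{\otimes n}$ is the normalized projection onto the symmetric subspace. For the second, change variables in $\int_{\mathbb C^D}|p(B^{1/2}z)|^2e^{-\|z\|^2}$ and use polar coordinates.

## III. The Kubo-Ando geometric means for two variables

Let $A_1,A_2\in\mathcal B(\mathcal H)_{>0}$ and $H=\log(A_2^{-1/2}A_1A_2^{-1/2})$. After the congruence by $e^{-tH/2}A_2^{-1/2}$, we may assume that
$$A_1=e^{(1-t)H},\qquad A_2=e^{-tH},\qquad A_2\#_tA_1=I .$$
The spectrum of $H$ lies in an interval of length $\operatorname{diam}A$. Put
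$$\psi(y):=te^{(1-t)y}+(1-t)e^{-ty}\le e^{y^2/8}.\tag{5}$$
The inequality holds because $\log\psi$ and its derivative vanish at $0$, and $(\log\psi)''\le1/4$.

Let $H_n$ be the sum of the copies of $H$ acting on the $n$ tensor factors. Since $a^tb^{1-t}=\inf_s\big(te^{-(1-t)s}a+(1-t)e^{ts}b\big)$,
$$(W_n)\iff C^{\otimes n}\le\psi(H_n-s)\quad\text{for all }s\in\mathbb R.\tag{6}$$

**Proposition III.1.** *Let $A_1,A_2,C\in\mathcal B(\mathcal H)_{>0}$ satisfy $(W_1)$ with $\nu=(t,1-t)$, $t\in[0,1]$. Suppose either that their inverses also satisfy $(W_1)$, or that $\dim\mathcal H<\infty$ and $\det C\ge(\det A_1)^t(\det A_2)^{1-t}$. Then $C=A_2\#_tA_1$.*

*Proof.* The hypotheses are invariant under congruence, so we use the normal form above.

In the determinant case, (6) shows that the diagonal entries of $C$ in an eigenbasis of $H$ are at most $1$. Hence $\operatorname{Tr}C\le\dim\mathcal H$, while $\det C\ge1$. The equality case of the scalar arithmetic-geometric mean inequality gives $C=I$.

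In the other case, (5) and (6), applied to $H$ and to $-H$, give
$$0\le Y:=C+C^{-1}-2I\le2\big(e^{(H-s)^2/8}-I\big),\qquad s\in\mathbb R.$$
Divide an interval containing the spectrum of $H$ into $N$ equal parts, with spectral projections $P_1,\dots,P_N$. Choosing $s$ in the $j$-th part gives $\|P_jYP_j\|=O(N^{-2})$, uniformly in $j$. Therefore
$$\|Y\|=\Big\|\sum_jY^{1/2}P_jY^{1/2}\Big\|\le\sum_j\|P_jYP_j\|=O(N^{-1}).$$
Thus $Y=0$, and $C=I$. ∎

*Proof of Theorem I.2.* For $x\ne0$, apply (b) to $(a_1A_1,a_2A_2)$ with $a_i=\langle x,A_ix\rangle^{-1}$. By (a), this gives $(W_1)$ for $C=G(A)$. In the same way, the first alternative in (c) gives $(W_1)$ for the inverses. Proposition III.1 now applies. ∎

**Remark III.2.** Let $G$ satisfy the assumptions of [1, Theorem I.1]. Evaluating the asymptotic arithmetic mean bound on $x^{\otimes n}$ gives (b). On positive scalars, $G$ is positive, multiplicative and bounded by the maximum, so it equals $a_1^ta_2^{1-t}$ for some $t\in[0,1]$. Tensoring with scalars gives (a). The determinant identity of [1, Section VI] gives (c) and the invertibility of $G(A)$. So Theorem I.2 recovers that theorem, with the same continuity assumption for singular arguments.

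*Proof of Theorem I.1(i).* By Theorem I.2, the only multiplicative mean with weight $(t,1-t)$ is $A_2\#_tA_1$. For a probability measure $\mu$ on $[0,L]$, let $Y_n$ be a sum of $n$ independent variables with law $\mu$. Set
$$\pi_n:=\inf_\mu\sup_{s\in\mathbb R}\mathbb E\,\psi(Y_n-s)^{-1}.$$
We claim that $\Lambda_n(\nu,L)=1/\pi_n$.

Let $x$ be a unit vector, and let $\mu$ be the spectral distribution of $H$ in $x$, translated into $[0,L]$. By (6), $c|x\rangle\langle x|$ satisfies $(W_n)$ if and only if
$$c^n\sup_s\mathbb E\,\psi(Y_n-s)^{-1}\le1.$$
Every $C\geq 0$ dominates such rank-one operators with $c$ arbitrarily close to $\|C\|$. Hence $(W_n)$ implies $\|C\|^n\le1/\pi_n$. Conversely, every $\mu$ arises from the multiplication operator on $L^2(\mu)$ with $x=1$. This proves the claim.

Let $V=nL^2/4$, so that $\operatorname{Var}Y_n\le V$. Average over a Gaussian $s$ with mean $\mathbb EY_n$ and variance $V$. By (5) and Jensen's inequality,
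$$\sup_s\mathbb E\,\psi(Y_n-s)^{-1}\ge\frac{1}{\sqrt{1+V/4}}\,\mathbb E\exp\Big(-\frac{(Y_n-\mathbb EY_n)^2}{2(4+V)}\Big)\ge\frac1{\sqrt{e(1+V/4)}}.$$
This is the stated bound.

For the asymptotics, the substitution $u=te^y/(1-t)$ gives
$$J:=\int_{\mathbb R}\frac{dy}{\psi(y)}=\frac{\pi}{t^t(1-t)^{1-t}\sin(\pi t)}.$$
If $\mu$ has a bounded density and variance $\sigma^2$, the supremum of the density of $Y_n$ is asymptotic to $(2\pi n\sigma^2)^{-1/2}$, by the local limit theorem [16, XV.5]. Since $\sigma$ can be arbitrarily close to $L/2$,
$$\limsup_n\sqrt n\,\pi_n\le\frac{2J}{L\sqrt{2\pi}}.$$

Conversely, take any sequence of laws $\mu_n$ and centre them. Along any subsequence on which their variances converge, Lindeberg's theorem gives $Y_n/\sqrt n\Rightarrow N(0,\sigma^2)$ with $0\le\sigma\le L/2$. Average over $|s|\le\varepsilon\sqrt n$. For $\varepsilon'<\varepsilon$, the integral of $\psi(Y_n-s)^{-1}$ over this interval tends to $J$ uniformly on the event $|Y_n|<\varepsilon'\sqrt n$. Hence
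$$\liminf_n\sqrt n\,\pi_n\ge\frac J{2\varepsilon}\,\mathbb P\big(|N(0,L^2/4)|<\varepsilon\big).$$
Letting $\varepsilon\to0$ gives the matching lower bound. ∎

## IV. Finite-copy bounds for several variables

Throughout this section $m\ge2$.

### A. Circle means

Let $\chi:\mathbb T\to[m]$ be measurable. Factorize $W(\zeta):=A_{\chi(\zeta)}$ as $FF^*$, and define the *circle mean*
$$G_\chi(A):=F(0)F(0)^*.$$
Let $\mathcal K\subset L^2(\mathbb T)$ be the closed span of $\{\zeta^{-j}:j\ge0\}$. Let $T_i$ be the compression to $\mathcal K$ of multiplication by the indicator of $\chi^{-1}(i)$. Then $T_i\ge0$ and $\sum_iT_i=I$. The following facts are classical.

**Lemma IV.1.** *$G_\chi$ is a multiplicative mean whose weight $w_i$ is the measure of $\chi^{-1}(i)$. For $x\ne0$,*
$$\log\langle x,G_\chi(A)^{-1}x\rangle=\min_f\int_{\mathbb T}\log\langle f,W^{-1}f\rangle,\tag{7}$$
*where $f$ ranges over the bounded holomorphic maps $\mathbb D\to\mathcal H$ with $f(0)=x$. The minimum is attained at $f=FF(0)^{-1}x$, for which the integrand is constant. Moreover,*
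$$\langle x,G_\chi(A)^{-1}x\rangle=\Big\langle1\otimes x,\Big(\sum_iT_i\otimes A_i\Big)^{-1}1\otimes x\Big\rangle.\tag{8}$$

*Proof.* On $\mathbb T$ we have $\langle f,W^{-1}f\rangle=\|F^{-1}f\|^2$, and $\log\|F^{-1}f\|$ is subharmonic. This gives (7), and shows that $G_\chi(A)$ does not depend on the choice of $F$.

The function $g=(F^*)^{-1}F(0)^{-1}x$ lies in $\mathcal K\otimes\mathcal H$, and the projection of $Wg=FF(0)^{-1}x$ onto this space is $1\otimes x$. So the right side of (8) equals $\langle1\otimes x,g\rangle=\|F(0)^{-1}x\|^2$, as claimed.

Monotonicity follows from (8). The factorizations $XF$, $F\oplus F'$ and $F\otimes F'$ give the algebraic identities. The arithmetic and harmonic mean bounds follow from the subharmonicity of $\|F^*x\|^2$ and $\|F^{-1}x\|^2$. For scalars, $\log|F|$ is bounded and harmonic, which gives $G_\chi(a)=\prod_ia_i^{w_i}$. ∎

If $aI\le A_i\le bI$ for all $i$, then (8) and the Neumann series give
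$$G_\chi(A)^{-1}=\frac1b\sum_{j\ge0}\ \sum_{i_1,\dots,i_j}\langle1,T_{i_1}\cdots T_{i_j}1\rangle\,(I-A_{i_1}/b)\cdots(I-A_{i_j}/b).$$
The $j$-th inner sum has norm at most $(1-a/b)^j$. So if all the coefficients $\langle1,T_{i_1}\cdots T_{i_j}1\rangle$ converge along a sequence of maps $\chi$, then $G_\chi(A)$ converges in norm, for every $A$ on every space.

Let $\mathcal G$ be the closure of the set of coefficient sequences in a countable product of closed unit discs. It is compact and metrizable. Each of its points defines a multiplicative mean $G$, and both $G(A)$ and the weight $w(G)$ depend continuously on the point.

**Lemma IV.2.** *For $G',G''\in\mathcal G$ and $\theta\in[0,1]$, there is $G\in\mathcal G$ such that, for all $A$ and all $x\neq0$,*
$$\langle x,G(A)^{-1}x\rangle\le\langle x,G'(A)^{-1}x\rangle^\theta\langle x,G''(A)^{-1}x\rangle^{1-\theta}.$$

*Proof.* By compactness and continuity, we may assume that $G'=G_{\chi'}$ and $G''=G_{\chi''}$. Take an arc $E$ of measure $\theta$. Let $\chi_N(\zeta)$ be $\chi'(\zeta^N)$ on $E$ and $\chi''(\zeta^N)$ elsewhere. Let $G$ be a limit point of $G_{\chi_N}$.

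Given $A$ and $x$, let $f',f''$ be the minimizers in (7) for $\chi',\chi''$. Let $\sigma_N$ be the Fejér mean of $1_E$ of degree $N-1$, and put
$$f_N(\zeta):=f''(\zeta^N)+\sigma_N(\zeta)\,(f'-f'')(\zeta^N),\qquad\zeta\in\mathbb T.$$
Since $(f'-f'')(0)=0$, the second term has only positive frequencies. So $f_N$ is admissible in (7).

The function $f_N$ differs by $O(|\sigma_N-1_E|)$ from $f'(\zeta^N)$ on $E$, and from $f''(\zeta^N)$ off $E$. The integrands of $f'$ and $f''$ are constant, so
$$\log\langle x,G_{\chi_N}(A)^{-1}x\rangle\le\theta\log\langle x,G'(A)^{-1}x\rangle+(1-\theta)\log\langle x,G''(A)^{-1}x\rangle+O(\|\sigma_N-1_E\|_1).$$
The error term tends to zero. ∎

### B. Separating polynomials of a prescribed degree

Define
$$u_A(x):=\inf_\chi\log\langle x,G_\chi(A)^{-1}x\rangle=\min_{G\in\mathcal G}\log\langle x,G(A)^{-1}x\rangle.$$
This is finite for $x\ne0$, and $u_A(\lambda x)=u_A(x)+\log|\lambda|^2$. Taking $\chi$ constant shows that
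$$u_A(x)\le\phi(x):=\min_i\log\langle x,A_i^{-1}x\rangle.\tag{9}$$

**Lemma IV.3.** *If $\dim\mathcal H<\infty$, then $u_A$ is plurisubharmonic.*

*Proof.* We show that $u_A$ is the envelope of $\phi$ in Poletsky's theorem. Both are $-\infty$ at $0$, so let $x\ne0$. Given a disc $f$ with $f(0)=x$, choose $\chi(\zeta)$ to attain the minimum defining $\phi(f(\zeta))$. Then (7) gives $u_A(x)\le\int\phi\circ f$.

Conversely, given $\chi$, the minimizer $f$ in (7) is bounded and bounded away from zero. By dominated convergence,
$$\lim_{r\nearrow1}\int_{\mathbb T}\phi(f(r\zeta))=\int_{\mathbb T}\phi\circ f\le\log\langle x,G_\chi(A)^{-1}x\rangle.\qquad∎$$

**Lemma IV.4.** *Let $\dim\mathcal H=D$ and $\|A_i\|\|A_i^{-1}\|\le e^L$ for all $i$. For every $x\ne0$ and every $n$, there is $v\in\mathcal H^{\otimes n}$ with $\langle v,x^{\otimes n}\rangle=1$ and*
$$\max_i\langle v,A_i^{\otimes n}v\rangle\le\big(e^L(n+D)\big)^De^{-nu_A(x)}.$$

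*Proof.* By homogeneity, we may take $x$ to be the first vector of an orthonormal basis. On the unit disc of the line $\mathbb Cx$,
$$\int|z_1^n|^2e^{-nu_A}=\pi e^{-nu_A(x)}.$$
Apply the Ohsawa-Takegoshi theorem $D-1$ times, to unit balls of increasing dimension. This extends $z_1^n$ to a holomorphic function $f$ on the unit ball with $\int|f|^2e^{-nu_A}\le\pi^De^{-nu_A(x)}$.

The weight is invariant under multiplication by $\mathbb T$. So the homogeneous part $p$ of $f$ of degree $n$ obeys the same bound, and $p(x)=1$. The function $|p|^2e^{-nu_A}$ is homogeneous of degree zero, and the ball has volume $\pi^D/D!$. Hence
$$\int_{\mathbb S}|p|^2e^{-nu_A}\le D!\,e^{-nu_A(x)}.$$

On $\mathbb S$ we have $\det A_i\,\langle z,A_i^{-1}z\rangle^D\ge e^{-LD}$, and (9) gives $\langle z,A_i^{-1}z\rangle^{-n}\le e^{-nu_A(z)}$. The claim follows from (4), since $\binom{n+D-1}nD!\le(n+D)^D$. ∎

We now remove the dependence on the dimension. For $k\ge1$, put
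$$\varkappa:=\tanh\frac L4,\qquad D_k:=\sum_{j=0}^{k-1}(m-1)^j,\qquad\Lambda_{n,k}:=\big(e^L(n+D_k)\big)^{D_k}\Big(\frac{1+\varkappa^{2k}}{1-\varkappa^{2k}}\Big)^{2n}.$$

**Proposition IV.5.** *Let $\mathcal H$ be arbitrary and $\operatorname{diam}A\le L$. For every $x\ne0$ and all $n,k\ge1$, there is $v\in\mathcal H^{\otimes n}$ with $\langle v,x^{\otimes n}\rangle=1$ and*
$$\max_i\langle v,A_i^{\otimes n}v\rangle\le\Lambda_{n,k}\,e^{-nu_A(x)}.$$

*Proof.* The statement is invariant under $(A,x)\mapsto(XAX^*,Xx)$. So assume $A_m=I$; then $\|A_i\|\|A_i^{-1}\|\le e^L$ for all $i$.

Let $V$ be the span of the vectors $A_{i_1}\cdots A_{i_j}x$ with $0\le j<k$. Since $A_m=I$, we have $\dim V\le D_k$. Let $A_i'$ be the compression of $A_i$ to $V$. Words of length less than $k$ in $A$ and in $A'$ act identically on $x$. Splitting a word at a middle letter gives
$$\langle x,A_{i_1}\cdots A_{i_j}x\rangle=\langle x,A'_{i_1}\cdots A'_{i_j}x\rangle,\qquad j\le2k-1.\tag{10}$$
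We claim that, for every $\chi$,
$$\langle x,G_\chi(A)^{-1}x\rangle\le\Big(\frac{1+\varkappa^{2k}}{1-\varkappa^{2k}}\Big)^2\langle x,G_\chi(A')^{-1}x\rangle.\tag{11}$$

Rescaling the individual $A_i$ affects neither (10) nor (11). So in proving (11) we may assume $I\le A_i\le e^LI$. Then $M=\sum_iT_i\otimes A_i$ and $M'=\sum_iT_i\otimes A_i'$ have spectra in $[1,e^L]$. By (10), their moments in the vector $1\otimes x$ agree up to order $2k-1$.

Transplant the Chebyshev polynomial of degree $2k$ to $[1,e^L]$, and normalize it to take the value $1$ at $0$. It then has the form $1-sR(s)$ with $\deg R=2k-1$. Since $\varkappa=(e^{L/2}-1)/(e^{L/2}+1)$, its modulus on $[1,e^L]$ is at most $\varepsilon=2\varkappa^{2k}/(1+\varkappa^{4k})$. Thus
$$(1-\varepsilon)M^{-1}\le R(M),\qquad R(M')\le(1+\varepsilon)M'^{-1}.$$
The operators $R(M)$ and $R(M')$ have the same expectation in $1\otimes x$. By (8), this proves (11).

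Take the infimum over $\chi$ in (11), and apply Lemma IV.4 to $A'$ on $V$. This finishes the proof, because $\langle v,A_i^{\otimes n}v\rangle=\langle v,A_i'^{\otimes n}v\rangle$ for $v\in V^{\otimes n}$. ∎

### C. Domination by one mean

**Theorem IV.6.** *Let $A\in\mathcal B(\mathcal H)_{>0}^m$ have diameter at most $L$. Let $C\ge0$ and $n,k\ge1$.*

*(i) If $(W_n)$ holds, then $C\le\Lambda_{n,k}^{1/n}G(A)$ for some $G\in\mathcal G$ with weight $\nu$.*

*(ii) If $C^{\otimes n}\le\sum_iA_i^{\otimes n}$, then $C\le(m\Lambda_{n,k})^{1/n}G(A)$ for some $G\in\mathcal G$.*

*Proof.* Assume $C\ne0$. For a density operator $\rho$ with $\operatorname{Tr}\rho C>0$ and for $s\in\mathbb R^m$, let
$$h(G;\rho,s):=\log\operatorname{Tr}\big(\rho\,C^{1/2}G(A)^{-1}C^{1/2}\big)+s\cdot(\nu-w(G)).$$
This is continuous in $G$ and concave in $(\rho,s)$.

Let $\xi\in\mathcal H\otimes\mathcal H$ be a unit vector purifying $\rho$. Put $x=(C^{1/2}\otimes I)\xi$ and $B_i=e^{s_i}A_i\otimes I$. Then $\operatorname{diam}B\le L$ and
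$$h(G;\rho,s)=\log\langle x,G(B)^{-1}x\rangle+s\cdot\nu .$$
By Lemma IV.2, Fan's theorem applies to $h$.

Let $v$ be given by Proposition IV.5 for $B$ and $x$. We have $|x\rangle\langle x|\le C\otimes I$. Applying the trace form of $(W_n)$ to the partial trace of $|v\rangle\langle v|$ gives
$$1=|\langle v,x^{\otimes n}\rangle|^2\le\prod_i\langle v,(A_i\otimes I)^{\otimes n}v\rangle^{\nu_i}\le\Lambda_{n,k}\,e^{-n(u_B(x)+s\cdot\nu)}.$$
Hence $\min_Gh(G;\rho,s)\le\frac1n\log\Lambda_{n,k}$ for all $(\rho,s)$. By Fan's theorem, a single $G$ satisfies this bound for all $(\rho,s)$. Varying $s$ forces $w(G)=\nu$. Varying $\rho$ gives $\|C^{1/2}G(A)^{-1}C^{1/2}\|\le\Lambda_{n,k}^{1/n}$, which is (i).

For (ii), keep $s=0$. The hypothesis gives $1\le m\Lambda_{n,k}e^{-nu_B(x)}$, and the rest of the argument is the same. ∎

For $n\ge2$, choose $k=\lceil\log n/\log((m-1)\varkappa^{-2})\rceil$. Let $\beta$ be as in (2), so that $\beta=0$ for $m=2$. Then
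$$n\varkappa^{2k}\le(m-1)^k\le(m-1)n^\beta,\qquad D_k\le k(m-1)^k.$$
Therefore
$$\log\Lambda_{n,k}=O_{m,L}(n^\beta\log^2n).\tag{12}$$
Together with the choice $k=1$ for $n=1$, this proves the upper bounds in Theorem I.1(ii).

For singular arguments, define $G(A)$ as the decreasing strong limit of $G(A+\varepsilon I)$ as $\varepsilon\searrow0$.

**Corollary IV.7.** *For bounded positive operators $A_1,\dots,A_m,C$ on a separable Hilbert space, the following are equivalent:*

*(i) $(W_n)$ holds for infinitely many $n$;*

*(ii) $(W_n)$ holds for all $n$;*

*(iii) $C\le G(A)$ for a multiplicative mean $G$ with weight $\nu$.*

*For $m=2$, condition (iii) reads $C\le A_2\#_{\nu_1}A_1$.*

*Proof.* Only (i)$\Rightarrow$(iii) needs an argument. If (i) holds for $A$, it also holds for $A+\varepsilon I$. By Theorem IV.6 and (12), the closed sets
$$\{G\in\mathcal G:\ w(G)=\nu,\ C\le(1+\varepsilon)G(A+\varepsilon I)\}$$
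are non-empty. They decrease as $\varepsilon\searrow0$, so they have a common point. The last assertion follows from Theorem I.2. ∎

**Corollary IV.8.** *Fix $m$ and $L$. For every $\varepsilon\in(0,1)$ there is an $n$, bounded by a polynomial in $1/\varepsilon$, such that on every separable Hilbert space, for all $C\ge0$ and all $A\in\mathcal B(\mathcal H)_{>0}^m$ with $\operatorname{diam}A\le L$,*
$$C\in\mathcal C(A)\ \Longrightarrow\ C^{\otimes n}\le\sum_iA_i^{\otimes n}\ \Longrightarrow\ (1+\varepsilon)^{-1}C\in\mathcal C(A).$$

*Proof.* The first implication follows from the definition of $\mathcal C(A)$. The second follows from Theorem IV.6(ii) and (12), since $G(A)\in\mathcal C(A)$. ∎

For fixed $m,L,\varepsilon$, the middle condition asks for the positivity of one matrix whose size is polynomial in $\dim\mathcal H$.

## V. Necessity of a stretched exponential loss

Let $m\ge3$ and $\theta:=\min_i\nu_i>0$. We prove the lower bound in (3) with finite-dimensional examples. We first construct a family of iterated means with many independent parameters. We then average over this family, which gains a constant factor in $(W_n)$ for each parameter.

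### A. Iterated means and Lie brackets

Let $\mathcal U_\delta$ be the set of complex matrices $P$ with $\|P-I\|\le\delta$.

**Lemma V.1.** *Every iterated mean extends holomorphically to arguments at distance less than $1$ from $I$. For $\delta<1$, it maps tuples from $\mathcal U_\delta$ into $\mathcal U_\delta$.*

*Proof.* The inverses of the elements of $\mathcal U_\delta$ are exactly the solutions $R$ of
$$(1-\delta^2)R^*R-R-R^*+I\le0.$$
These form a convex set, so weighted harmonic means preserve $\mathcal U_\delta$. Each $\#_s$ is an average of weighted harmonic means with respect to a probability measure [3]. This gives the extension, and it preserves the closed convex set $\mathcal U_\delta$. Both properties pass to compositions. ∎

The derivative of an iterated mean at $(I,\dots,I)$ is the arithmetic mean with the same weight.

Write $\#=\#_{1/2}$ and $M(x,y)=\log(e^x\#e^y)$. Appendix A shows that, for matrices $x,y,p,q$ of norm at most $\varepsilon$, as $\varepsilon\to0$,
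$$M(M(x,p),M(y,q))-M(M(y,p),M(x,q))=\tfrac1{128}\big[p+q-x-y,[q-p,x-y]\big]+O(\varepsilon^3\|x-y\|).\tag{13}$$

Let $X_1,\dots,X_{m-1}$ be self-adjoint matrices. Put $X_m=0$, $A_i=e^{\tau X_i}$ and $\eta=1/(2m)$. For a word $\omega=(i_1,\dots,i_k)$ over $[m-1]$, write
$$X_\omega=[X_{i_1},[X_{i_2},\dots,[X_{i_{k-1}},X_{i_k}]\dots]].$$

**Lemma V.2.** *For every word $\omega$ of odd length $k\ge3$, there are iterated means $P_\omega,Q_\omega$ of $A$, both with uniform weight, such that as $\tau\to0$,*
$$\log P_\omega-\log Q_\omega=2\eta(\eta/8)^{k-1}\tau^kX_\omega+O(\tau^{k+1}).$$

*Proof.* For each probability vector $w$, fix an iterated mean $E(w)$ of $A$ with weight $w$. Then $\log E(w)=\tau\sum_iw_iX_i+O(\tau^2)$. Let $g$ be the uniform vector. For $i<m$, let $g_i$ have entry $\eta$ at $i$, entry $-\eta$ at $m$, and zeros elsewhere.

For the one-letter word $(i)$, the pair $P=E(g+g_i)$, $Q=E(g-g_i)$ has the required expansion, and its weights add up to $2g$.

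Suppose $(P,Q)$ has these two properties for a word $\omega$. For $i,j<m$, define
$$\Phi(P,Q):=\Big(\big(P\#E(g+g_i-g_j)\big)\#\big(Q\#E(g+g_i+g_j)\big)\Big)\#E(g-g_i/2).$$
All the arguments of $E$ are probability vectors, and both $\Phi(P,Q)$ and $\Phi(Q,P)$ have weight $g$.

Apply (13) with $x=\log P$, $y=\log Q$, $p=\log E(g+g_i-g_j)$ and $q=\log E(g+g_i+g_j)$. Here
$$p+q-x-y=2\eta\tau X_i+O(\tau^2),\qquad q-p=2\eta\tau X_j+O(\tau^2).$$
The last $\#$ in $\Phi$ halves the leading term of the difference. Hence
$$\log\Phi(P,Q)-\log\Phi(Q,P)=(\eta/8)^2\tau^2[X_i,[X_j,x-y]]+O(|\tau|^3\|x-y\|).$$
So the new pair has the required expansion for the word $(i,j,\omega)$. ∎

### B. A family with many parameters

Let $k\ge3$ be odd. Let $\mathcal H$ have as an orthonormal basis the words over $[m-1]$ of length at most $k$, and let $\Omega$ be the empty word. Transposes and real and imaginary parts of vectors refer to this basis.

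Let $U_i$ prepend the letter $i$, and send words of length $k$ to zero. Take
$$X_i:=\mathrm i\,(U_i-U_i^*),\qquad i<m.$$
Then $X_i^*=X_i=-X_i^{\mathsf T}$ and $\|X_i\|\le2$. For $\tau>0$ it follows that $\operatorname{diam}A\le8\tau$ and $A_i^{\mathsf T}A_i=I$. Iterated means commute with transposition and inversion, so all iterated means of $A$ are also complex orthogonal.

The component of $X_\omega\Omega$ on the words of length $k$ is $\mathrm i^k$ times the coefficient vector of the formal bracket. This vector has integer entries. The formal brackets span the degree-$k$ part of the free Lie algebra on $m-1$ generators. By Witt's formula [17], its dimension is
$$D=\frac1k\sum_{j\mid k}\mu(j)(m-1)^{k/j},$$
where $\mu$ is the Möbius function. The terms with $j>1$ in the sum have total modulus at most $2(m-1)^{k/3}\le(m-1)^k/2$. Therefore
$$\frac{(m-1)^k}{2k}\le D\le(m-1)^k.\tag{14}$$
Choose words $\omega_1,\dots,\omega_D$ and $D$ coordinates of length $k$ for which the corresponding minor of $(X_{\omega_j}\Omega)_j$ is non-zero. By integrality, its modulus is at least $1$.

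Let $(P_j,Q_j)$ be the pair from Lemma V.2 for $\omega_j$. Let $\Psi$ be an iterated mean of $D+m$ variables, whose first $D$ weights are $\theta/D$ and whose remaining weights are $\nu_i-\theta/m$. For $z\in\mathbb C^D$ define, using principal branches,
$$N_j:=\log(Q_j^{-1}P_j),\qquad R_j(z_j):=Q_j\exp\big(\tfrac{1+z_j}2N_j\big),$$
$$\Gamma(z):=\Psi\big(R_1(z_1),\dots,R_D(z_D),A_1,\dots,A_m\big),\qquad S(z):=\big(\Gamma(0)^{-1/2}\Gamma(z)\Gamma(0)^{-1/2}\big)^{1/2}.$$
For real $\tau$ and $a\in[-1,1]^D$, we have $R_j(a_j)=Q_j\#_{(1+a_j)/2}P_j$. So $\Gamma(a)$ is an iterated mean of $A$ with weight $\nu$.

We need bounds that are uniform in $k$. Put $\tau_0=10^{-3}$, let $\tau$ be complex with $|\tau|\le\tau_0$, and put $r:=|\tau/\tau_0|^k$. By Lemma V.1, $P_j,Q_j\in\mathcal U_{0.0021}$, so $\|N_j\|\le0.005$. Since $N_j$ vanishes to order $k$ at $\tau=0$, the Schwarz lemma improves this to $\|N_j\|\le0.005\,r$.

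For $\|z\|_\infty\le1/r$, it follows that $R_j(z_j)\in\mathcal U_{0.01}$. Hence $\Gamma(z)\in\mathcal U_{0.01}$ and $S(z)\in\mathcal U_{1/2}$. All these matrices are holomorphic in $(\tau,z)$.

Let $Z_j:=\partial_{z_j}S(0)$. Cauchy's estimates give $\|Z_j\|\le r$. If $r\le1/2$ and $\|z\|_\infty\le1$, they also give
$$\Big\|\sum_jz_jZ_j\Big\|\le r,\qquad\Big\|S(z)-I-\sum_jz_jZ_j\Big\|\le r^2.\tag{15}$$

Let $\Xi$ be the matrix with columns $\mathrm iZ_j\Omega$. For real $\tau$ and $a\in[-1,1]^D$, the matrix $S(a)$ is positive and complex orthogonal. So for real $\tau$, each $Z_j$ is self-adjoint and antisymmetric, and $\Xi$ is real. By analytic continuation, $S(z)^{\mathsf T}S(z)=I$ also for complex $z$.

**Lemma V.3.** *There is $c_m\in(0,1)$, depending only on $m$, with the following property. For $0<L\le\tau_0$ and all sufficiently large odd $k$, some $\tau\in[L/16,L/8]$ satisfies*
$$\det(\Xi^{\mathsf T}\Xi)^{1/2}\ge(c_mL)^{kD}.$$

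*Proof.* By the chain rule and Lemma V.2,
$$Z_j=\frac\theta{4D}N_j+O(\tau^{k+1})=\frac{4\theta}D\Big(\frac\eta8\Big)^k\tau^kX_{\omega_j}+O(\tau^{k+1}).$$
By (14), the scalar coefficient is at least $c^k$ for large $k$, where $c=1/(16m^2)$.

Let $\Delta(\tau)$ be the minor of $\Xi$ in the chosen coordinates. Then $\Delta(\tau)=(\tau/\tau_0)^{kD}f(\tau)$, where $f$ is holomorphic and $|f(0)|\ge(c\tau_0)^{kD}$. Hadamard's inequality gives $|\Delta|\le1$ for $|\tau|=\tau_0$. So $|f|\le1$ on the whole disc, by the maximum principle.

Slit the disc $|\tau|<L$ along $[L/16,L/8]$, and let $\vartheta>0$ be the harmonic measure of the slit at $0$. By scaling, $\vartheta$ is an absolute constant. The two-constants theorem [18] gives
$$|f(0)|\le\max_{[L/16,L/8]}|f|^\vartheta .$$
At a maximizing point, $|\Delta(\tau)|\ge(c_mL)^{kD}$ with $c_m=(c\tau_0)^{1/\vartheta}/16$. The Cauchy-Binet formula completes the proof. ∎

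### C. The counterexamples

Fix $L$, $k$ and $\tau$ as in Lemma V.3. Then $\operatorname{diam}A\le L$ and $r\le8^{-k}$. Put $x:=\Gamma(0)^{1/2}\Omega$.

**Proposition V.4.** *(i) If $c|x\rangle\langle x|\in\mathcal C(A)$, then $c\le1$.*

*(ii) There is an absolute constant $K$ such that, for all sufficiently large $k$, all $n$ and all $v\in\mathcal H^{\otimes n}$,*
$$|\langle v,x^{\otimes n}\rangle|^2\le e^{Knr^4}\Big(\frac3{\sqrt n\,(c_mL)^k}\Big)^D\prod_i\langle v,A_i^{\otimes n}v\rangle^{\nu_i}.$$

*Proof.* (i) Let $v$ be the symmetric tensor representing $p(z)=(z^{\mathsf T}z)^N$. The matrices $\Gamma(0)^{1/2}$ and $A_i^{1/2}$ are complex orthogonal. So $p(x)=1$, and $|p(A_i^{1/2}z)|\le1$ on the unit sphere. By (4),
$$c^{2N}\le\binom{2N+\dim\mathcal H-1}{2N}$$
for all $N$. The right side is polynomial in $N$, so $c\le1$.

(ii) All implied constants in this part are absolute. For $a+\mathrm ib\in\mathbb D^D$ with $a,b$ real, (15) gives
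$$\phi(a,b):=S(a)^{-1}S(a+\mathrm ib)\Omega=\Omega+\Xi b+O(r^2),\qquad\|\Xi b\|\le r.$$
Since $\Xi$ is real, $\operatorname{Im}\phi=O(r^2)$. Since $\phi^{\mathsf T}\phi=1$, we have
$$\|\phi\|^2=1+2\|\operatorname{Im}\phi\|^2=1+O(r^4).$$

For $\phi=\phi(a,b)$ and $\phi'=\phi(a,b')$, it follows that
$$\operatorname{Im}\langle\phi,\phi'\rangle=O(r^2),\qquad\operatorname{Re}\langle\phi,\phi'\rangle=1-\tfrac12\|\phi-\phi'\|^2+O(r^4).$$
For large $k$ the real part is at least $1/2$, so the modulus exceeds it by $O(r^4)$. Also $\|\phi-\phi'\|^2\ge\frac12\|\Xi(b-b')\|^2-O(r^4)$. Hence
$$|\langle\phi,\phi'\rangle|\le\exp\big(Kr^4-\tfrac14\|\Xi(b-b')\|^2\big).$$

For $a\in(-1,1)^D$, let $y_a:=\int\phi(a,b)^{\otimes n}\,db$, where the integral is over $\{b:a+\mathrm ib\in\mathbb D^D\}$. This set has volume at most $2^D$. By Lemma V.3,
$$\|y_a\|^2\le e^{Knr^4}2^D\int_{\mathbb R^D}e^{-n\|\Xi b\|^2/4}\,db\le e^{Knr^4}\Big(\frac{4\sqrt\pi}{\sqrt n\,(c_mL)^k}\Big)^D.$$

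Put $F(z)=\Gamma(0)^{1/2}S(z)$. Then $F(0)\Omega=x$ and $F(a)F(a)^*=\Gamma(a)$. The mean value property on the polydisc gives
$$x^{\otimes n}=\pi^{-D}\int_{\mathbb D^D}(F(z)\Omega)^{\otimes n}=\pi^{-D}\int_{(-1,1)^D}F(a)^{\otimes n}y_a\,da .$$
By the Cauchy-Schwarz inequality,
$$|\langle v,x^{\otimes n}\rangle|^2\le(2/\pi)^{2D}\sup_a\,\langle v,\Gamma(a)^{\otimes n}v\rangle\,\|y_a\|^2.$$
Each $\Gamma(a)$ satisfies $(W_n)$, and $(2/\pi)^2\cdot4\sqrt\pi<3$. This proves (ii). ∎

*Proof of the lower bound in Theorem I.1(ii).* First let $L\le L_0:=c_m\tau_0^2/2$. For large $n$, let $k$ be the largest odd integer with $\sqrt n\,(c_mL)^k\ge9$. Then $n<81(c_mL)^{-2k-4}$ and $r\le(L/\tau_0)^k$. Hence
$$nr^4\le81(c_mL)^{-4}\Big(\frac{L}{c_m\tau_0^2}\Big)^{2k}\longrightarrow0 .$$

By Proposition V.4(ii), the operator $C=e^{D/n}|x\rangle\langle x|$ satisfies $(W_n)$ for large $n$. Suppose $C\le\Lambda^{1/n}G(A)$ for a multiplicative mean $G$. Then $\Lambda^{-1/n}C\in\mathcal C(A)$, and Proposition V.4(i) gives $\Lambda\ge e^D$. By (14),
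$$\log\Lambda_n(\nu,L)\ge\frac{(m-1)^k}{2k},\qquad k=\frac{\log n}{2\log(1/(c_mL))}+O(1).$$
So the lower limit in (3) is at least
$$\frac{\log(m-1)}{2\log(1/(c_mL))}.$$

Take $K_m:=2\log(1/(c_mL_0))$. For $L\le L_0$, the bound (3) follows because $\coth(L/4)\ge1/L$. For $L>L_0$, it follows because $\Lambda_n(\nu,L)\ge\Lambda_n(\nu,L_0)$ and $\coth(L/4)>1$. ∎

## VI. Conclusion

For tuples of bounded projective diameter, one weak geometric mean bound implies domination by a multiplicative mean, with an error that vanishes uniformly in the dimension as the number of copies grows. For two operators we found the leading asymptotics of the optimal constant.

For three or more operators, the stretched exponential loss is an effect of large dimension. In a fixed dimension $d$, using Lemma IV.4 directly in the proof of Theorem IV.6 gives the polynomial loss $(e^L(n+d^2))^{d^2}$. The lower bound does not depend on our choice of axioms for a mean, since Proposition V.4(i) refers only to $\mathcal C(A)$.

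For $m\ge3$, we determined the exponent in (3) only to leading order as $L\to0$. We do not know whether the limit exists for fixed $L$, or whether it tends to $1$ as $L\to\infty$.

## Appendix A: Proof of (13)

The symmetric Baker-Campbell-Hausdorff formula reads
$$\log(e^Ze^Ve^Z)=2Z+V-\tfrac16[Z+V,[Z,V]]+\dots,$$
where the omitted terms have degree at least five. The matrix $Z=M(x,y)$ solves $e^Ze^{-x}e^Z=e^y$. Hence, to the same order,
$$M(x,y)=\tfrac12(x+y)-\tfrac1{96}\operatorname{ad}_{x-y}^2(x+y)+\dots$$

Put
$$s=x+p+y+q,\qquad a=x+p-y-q,\qquad b=x-p-y+q,\qquad c=x-p+y-q.$$
Up to degree three, $M(M(x,p),M(y,q))$ equals
$$\frac s4-\frac1{96}\Big(\frac1{16}\operatorname{ad}_{c+b}^2(s+a)+\frac1{16}\operatorname{ad}_{c-b}^2(s-a)+\frac18\operatorname{ad}_a^2s\Big),$$
which simplifies to
$$\frac s4-\frac1{768}\Big((\operatorname{ad}_a^2+\operatorname{ad}_b^2+\operatorname{ad}_c^2)s+[c,[b,a]]+[b,[c,a]]\Big).$$

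Exchanging $x$ and $y$ fixes $s$ and $c$, and sends $(a,b)$ to $(-b,-a)$. By the Jacobi identity, the difference of the two expressions is
$$-\frac1{768}\big(2[c,[b,a]]+[b,[c,a]]-[a,[c,b]]\big)=-\frac1{256}[c,[b,a]].$$
Since $[b,a]=2[q-p,x-y]$, this is the main term of (13). The remainder is analytic, vanishes to order four at the origin, and vanishes identically when $x=y$. It is therefore $O(\varepsilon^3\|x-y\|)$. ∎

## References

[1] P. E. Frenkel, M. Mosonyi, P. Vrana, M. Weiner, Error bounds for composite quantum hypothesis testing and a new characterization of the weighted Kubo-Ando geometric means, arXiv:2503.13379.

[2] M. Mosonyi, Zs. Szilágyi, M. Weiner, On the error exponents of binary state discrimination with composite hypotheses, IEEE Trans. Inf. Theory 68 (2022), 1032–1067.

[3] F. Kubo, T. Ando, Means of positive linear operators, Math. Ann. 246 (1980), 205–224.

[4] T. Ando, C.-K. Li, R. Mathias, Geometric means, Linear Algebra Appl. 385 (2004), 305–334.

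[5] P. Roy, Characterization of additive quantum Rényi divergences, arXiv:2612.50025.

[6] N. Wiener, P. Masani, The prediction theory of multivariate stochastic processes I, Acta Math. 98 (1957), 111–150.

[7] R. Coifman, M. Cwikel, R. Rochberg, Y. Sagher, G. Weiss, A theory of complex interpolation for families of Banach spaces, Adv. Math. 43 (1982), 203–229.

[8] A. Peregudin, Sharp quadratic majorants of weighted power means of quadratic forms, arXiv:2609.39921.

[9] J.-P. Demailly, Regularization of closed positive currents and intersection theory, J. Algebraic Geom. 1 (1992), 361–409.

[10] G. H. Golub, G. Meurant, *Matrices, Moments and Quadrature with Applications*, Princeton University Press, 2010.

[11] A. Nagel, E. M. Stein, S. Wainger, Balls and metrics defined by vector fields I, Acta Math. 155 (1985), 103–147.

[12] A. Devinatz, The factorization of operator valued functions, Ann. of Math. 73 (1961), 458–495; M. Rosenblum, J. Rovnyak, *Hardy Classes and Operator Theory*, Oxford University Press, 1985.

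[13] E. A. Poletsky, Plurisubharmonic functions as solutions of variational problems, Proc. Sympos. Pure Math. 52, Part 1 (1991), 163–171.

[14] T. Ohsawa, K. Takegoshi, On the extension of $L^2$ holomorphic functions, Math. Z. 195 (1987), 197–204; Z. Błocki, Suita conjecture and the Ohsawa-Takegoshi extension theorem, Invent. Math. 193 (2013), 149–158.

[15] K. Fan, Minimax theorems, Proc. Natl. Acad. Sci. USA 39 (1953), 42–47.

[16] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

[17] C. Reutenauer, *Free Lie Algebras*, Oxford University Press, 1993.

[18] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
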